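\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\W}{\mathbf W}
\newcommand{\G}{\mathbf G}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{\bf Capacity of Polynomial Surface Support Vector Machines with Geometric Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Vapnik's radius-margin theorem from hyperplanes to algebraic surfaces, with the margin measured as Euclidean distance in the input space. For fixed $d$ and small $\gamma$, the largest subset of the unit ball of $\R^n$ that surfaces of degree $d$ can shatter with margin $\gamma$ has size of order $n^{d-1}\min\{n,\gamma^{-2}\}$. This holds up to constants for quadratic surfaces, and up to one factor $\log(1/\gamma)$ for $d\ge3$. For quadratic surfaces, a second-order cone program attains the optimal sample size in $n$ and $\gamma$. We also show that these results cannot be obtained from a kernel: in high dimension, the best radius-margin bound over all feature maps has order $n^{d-1}\gamma^{-2d}$.
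\end{abstract}

\noindent\textbf{\textit{Keywords.}} binary classification, quadratic support vector machines, geometric margin, VC dimension, kernel-free models

\section{Introduction}

The support vector machine (SVM) \cite{CV} is justified by a theorem of Vapnik \cite{Va}. Hyperplanes that keep a distance $\gamma$ from data in the unit ball of $\R^n$ can shatter only $O(\min\{n,\gamma^{-2}\})$ points. A large margin therefore reduces the number of samples needed for learning.

For data that are not linearly separable, the usual approach applies this theorem after a feature map. The margin is then measured in the feature space, and it can be very different from the distance between the data and the separating surface. Akaho \cite{Ak} therefore proposed to maximize the margin in the input space.

Kernel-free models pursue this aim with an explicit surface. Dagher \cite{Da} introduced the quadratic surface SVM (QSSVM), whose objective approximates a geometric margin, and Luo et al.\ \cite{Luo} added slack variables. Mousavi et al.\ \cite{MGHL} added an $\ell_1$ penalty and studied existence, uniqueness and reduction to the linear SVM. Further variants include \cite{Moo,LS}. This theory concerns the optimization problems, and it leaves the premise of the approach open. \emph{By how much does a geometric margin reduce the sample size for a curved surface, and does it give anything that a kernel does not?}

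To our knowledge, the only bound available for general surfaces of degree $d\ge2$ was the number of coefficients, $O(n^d)$. For instance, the sample sizes of Awasthi et al.\ \cite{ADV} for robust polynomial classifiers are governed by the ordinary VC dimension. Margin-dependent bounds for balls were obtained by Bourneuf et al.\ \cite{BCT} and Ivanov et al.\ \cite{IJN}, the latter by linearizing the distance. Bubeck et al.\ \cite{BLN} showed that fitting $m$ generic labeled points by a polynomial of degree $d$ requires a Lipschitz constant of order at least $\sqrt{m/n^{d-1}}$. That is the scale we find. However, a geometric margin does not provide the normalization that such arguments use, since a polynomial can be very close to zero, and steep relative to its value, far from any real zero.

Let $V_d(n,\gamma)$ be the size of the largest subset of the unit ball shattered by surfaces of degree at most $d$ with geometric margin $\gamma$. Our contributions are the following.
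\begin{enumerate}
\item[(1)] For every $d$, every $n$ and every $\gamma$ below a constant depending on $d$,
\[
c_d\,n^{d-1}\min\{n,\gamma^{-2}\}\ \le\ V_d(n,\gamma)\ \le\ C_d\,n^{d-1}\min\{n,\gamma^{-2}\log(1/\gamma)\}.
\]
Thus the margin replaces one factor $n$ by $\gamma^{-2}$, whatever the degree. No assumption is made on the coefficients, curvature or singularities of the surface. The result determines the sample complexity up to the same logarithm.
\item[(2)] For quadratic surfaces the logarithm is absent. A convex modification of the QSSVM reaches error $\varepsilon$ from $O(n\gamma^{-2}\varepsilon^{-1}\log^2(1/\varepsilon))$ samples, which is optimal in $n$ and $\gamma$. We also obtain a generalization bound for the models of \cite{Da,MGHL} themselves.
\item[(3)] When $n\ge C_d\log(1/\gamma)$, the best radius-margin bound that any feature map gives for these data sets has order $n^{d-1}\gamma^{-2d}$. For quadratic surfaces with $\gamma=n^{-1/4}$, kernels and parameter counting both give $n^2$, while the true capacity is $n^{3/2}$. Ashlagi et al.\ \cite{ALMW} constructed abstract margin classes that admit no suitable linear embedding; here a quantitative gap already appears for quadrics.
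\end{enumerate}
For $d\ge3$ we do not remove the logarithm in (1), and the learner that attains this bound is not claimed to be efficient.

Section~\ref{sec:pre} collects standard facts, and Section~\ref{sec:models} defines the margins and the models. The theorems are in Section~\ref{sec:theory}, with two proofs deferred to the appendices. Section~\ref{sec:example} shows by an example that, in degree five, a separator with large margin need not generalize at the rate in (1).

\section{Notations and Preliminaries}\label{sec:pre}

We first recall some facts on polynomials and then some results from learning theory.

\subsection{Polynomials and Classical Inequalities}

Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, $B(\x,r)$ is a closed ball, and $B=B(\bm0,1)\subset\R^n$. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants that depend only on $d$. Let $\cP_d$ be the space of real polynomials on $\R^n$ of degree at most $d$, where $d\ge1$. Put
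\[
N=\dim\cP_{d-1}=\binom{n+d-1}{d-1},\qquad |f|_R=\max_{\x\in B(\bm0,R)}|f(\x)|.
\]
The Chebyshev polynomial of degree $d$ is denoted by $T_d$.

\begin{lemma}[Markov, Chebyshev \cite{Ri}; Kellogg \cite{Ke}]\label{lem:classical}\leavevmode
\begin{enumerate}
\item[(i)] There are $t_0,\dots,t_d\in[0,1]$ and real $\alpha_0,\dots,\alpha_d$ with $\sum_l|\alpha_l|=2d^2$ such that $p'(0)=\sum_l\alpha_lp(t_l)$ for every univariate polynomial $p$ of degree at most $d$.
\item[(ii)] For $f\in\cP_d$ and $0<r\le R$, we have $|f|_R\le T_d(R/r)|f|_r\le(2R/r)^d|f|_r$.
\item[(iii)] For $f\in\cP_d$ and $\|\x\|\le R$, we have $\|\nabla f(\x)\|\le d^2|f|_R/R$.
\end{enumerate}
\end{lemma}
Part (i) is Lagrange interpolation at the extremal points of $T_d(2t-1)$, for which the $\alpha_l$ alternate in sign. Part (ii) is the univariate inequality applied on lines through the origin.

For $f\in\cP_d$ and $\z\in\R^n$, the \emph{polar} of $f$ with pole $\z$ is
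\begin{equation}\label{eq:polar}
f_{\z}(\x)=f(\x)+\tfrac1d\langle\z-\x,\nabla f(\x)\rangle .
\end{equation}
By Euler's identity the terms of degree $d$ cancel. Hence $f_{\z}\in\cP_{d-1}$, and clearly $f_{\z}(\z)=f(\z)$.

\subsection{Learning Theory and Some Standard Results}

A partial concept is a map into $\{-1,1,\star\}$, where $\star$ means undefined. A class of partial concepts shatters a set if it realizes every $\pm1$ labeling of that set. Its VC dimension is the largest size of a shattered set.

\begin{lemma}[\cite{AHHM,ACSZ,Zou}]\label{lem:pac}
Let a partial concept class have VC dimension $V\ge2$. For small $\varepsilon$ and $\delta$, the number of samples needed to reach error $\varepsilon$ with probability $1-\delta$ on realizable distributions is $\Theta((V+\log(1/\delta))/\varepsilon)$. On arbitrary distributions, with $\star$ counted as an error, the number needed to come within $\varepsilon$ of the best concept is $\Theta((V+\log(1/\delta))/\varepsilon^2)$.
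\end{lemma}

\begin{lemma}[Relative deviations \cite{Va,AS}]\label{lem:rel}
Let $\mathcal A$ be a class of sets of VC dimension at most $M$. Let $P_m$ be the empirical measure of $m\ge M$ independent samples from $P$. For every $\eta>0$,
\[
\Pp\Big(\exists A\in\mathcal A:\ P(A)-P_m(A)>\eta\sqrt{P(A)}\Big)\le4(2em/M)^Me^{-m\eta^2/4}.
\]
\end{lemma}

We also use the Sauer--Shelah lemma \cite{Sau}, which implies that any $2^{m-1}$ vectors of $\{-1,1\}^m$ shatter some $\lfloor m/2\rfloor$ coordinates. The bounds on nets and on concentration that we use are standard \cite{Ver}.

\section{Polynomial Surface Support Vector Machines}\label{sec:models}

This section defines two notions of margin, recalls the QSSVM, and states the model that we analyze.

\subsection{Training Data Set and Margins}

A data set consists of examples $(\x_i,y_i)\in B\times\{-1,1\}$, $i=1,\dots,m$. Data in a ball of another radius reduce to this case by scaling. Throughout, $0<\gamma\le1$. For a distribution of examples, we write $\err(f)=\Pp(yf(\x)\le0)$.

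\begin{definition}[Geometric margin]
A polynomial $f$ has \emph{geometric margin} $\gamma$ at $(\x,y)$ if $yf(\z)>0$ whenever $\|\z-\x\|<\gamma$. Equivalently, $yf(\x)>0$ and the distance from $\x$ to $\{f=0\}$ is at least $\gamma$.
\end{definition}

\begin{definition}[Capacity]
$V_d(n,\gamma)$ is the largest $m$ for which there are $\x_1,\dots,\x_m\in B$ such that, for every $\bm y\in\{-1,1\}^m$, some $f\in\cP_d$ has geometric margin $\gamma$ at all $(\x_i,y_i)$.
\end{definition}

This is the VC dimension of the partial concepts that equal $\operatorname{sign}f$ at distance at least $\gamma$ from $\{f=0\}$ and are undefined elsewhere. Since the $f$ lie in a linear space,
\begin{equation}\label{eq:trivial}
V_d(n,\gamma)\le\dim\cP_d=\binom{n+d}{d}.
\end{equation}

\begin{definition}[First-order margin]
A polynomial $f$ has \emph{first-order margin} $\rho$ at $(\x,y)$ if $yf(\x)>0$ and $yf(\x)\ge\rho\|\nabla f(\x)\|$.
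\end{definition}

The ratio $|f|/\|\nabla f\|$ is Sampson's approximation \cite{Sam} to the distance from the surface. The two margins can be far apart. The polynomial $t^2+\eta^2$ has no real zero, but its first-order margin at $t=\eta$ is only $\eta$.

\subsection{Quadratic Surface SVM Models}

For $f(\x)=\frac12\x^T\W\x+\bm b^T\x+c$ with $\W$ symmetric, the model of \cite{Da} is
\begin{equation}\tag{QSSVM}\label{QSSVM}
\min_{\W,\bm b,c}\ \sum_{i=1}^m\|\W\x_i+\bm b\|^2\quad\text{s.t.}\quad y_if(\x_i)\ge1,\quad i=1,\dots,m.
\end{equation}
The L1-QSSVM of \cite{MGHL} adds $\lambda\sum_{i\le j}|W_{ij}|$ to the objective. Both models control the gradients on average.

\subsection{Gradient-Constrained Model}

We instead compare each gradient with the value at the same point. For a parameter $\rho$, find $\W,\bm b,c$ such that
\begin{equation}\tag{G-QSSVM}\label{GQSSVM}
y_if(\x_i)\ge1,\qquad y_if(\x_i)\ge\rho\,\|\W\x_i+\bm b\|,\qquad i=1,\dots,m.
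\end{equation}
This is a second-order cone feasibility problem of polynomial size. We try $\rho=1,\frac12,\frac14,\dots$ and return any solution for the first feasible value.

\section{Theoretical Properties of the Geometric Margin}\label{sec:theory}

We first bound the capacity from above and below in every degree. We then sharpen the bound for quadratic surfaces by analyzing (\ref{GQSSVM}). Finally, we compare with kernels.

\subsection{Upper Bound on the Capacity}

\begin{theorem}[Radius-margin theorem for algebraic surfaces]\label{thm:upper}
For all $n,d\ge1$ and $0<\gamma\le1$,
\[
V_d(n,\gamma)\le C\,d^3\binom{n+d-1}{d-1}\frac{\log(2d/\gamma)}{\gamma^2}.
\]
\end{theorem}

The proof splits the points into groups and labels one group at a time. The labels of each group force every separator to be twice as large near the next group. After $O(d\log(2d/\gamma))$ groups, this growth is too fast for a polynomial of degree $d$.

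Fix $\x_1,\dots,\x_m\in B$, and put $r=\gamma/2$ and $B_i=B(\x_i,r)$. The first lemma selects a group from which polynomials of degree $d-1$ can be reconstructed on all the other balls with small coefficients. It is the exchange argument of optimal design \cite{Fe,MSTX}.

\begin{lemma}[Selection]\label{lem:select}
Let $J\subseteq\{1,\dots,m\}$ and $N\le s\le|J|$. There are $H\subseteq J$ with $|H|=s$ and points $\w_j\in B_j$, $j\in H$, with the following property. For every $\z\in\bigcup_{i\in J\setminus H}B_i$ there are numbers $\lambda_j(\z)$ such that
\begin{equation}\label{eq:reproduce}
q(\z)=\sum_{j\in H}\lambda_j(\z)q(\w_j)\quad\text{for all }q\in\cP_{d-1},\qquad\sum_{j\in H}\lambda_j(\z)^2\le\frac{N}{s-N+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(\x)\in\R^N$ list the monomials of degree at most $d-1$. Choose $H$ and the points $\w_j\in B_j$ to maximize the determinant of $\mathbf A=\sum_{j\in H}\psi(\w_j)\psi(\w_j)^T$. The maximum exists by compactness. It is positive, because a nonzero polynomial cannot vanish on a ball, so $N$ independent vectors $\psi(\w_j)$ can be picked successively from distinct balls.

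Put $\lambda_j(\z)=\psi(\w_j)^T\mathbf A^{-1}\psi(\z)$. Then $\sum_j\lambda_j(\z)\psi(\w_j)=\psi(\z)$, which is the first claim. Moreover, $\sum_j\lambda_j(\z)^2$ equals $\tau:=\psi(\z)^T\mathbf A^{-1}\psi(\z)$.

Let $\tau_j=\psi(\w_j)^T\mathbf A^{-1}\psi(\w_j)$, so that $\sum_j\tau_j=N$. Replacing $\w_j$ by $\z$ is an admissible change, and it multiplies the determinant by $(1-\tau_j)(1+\tau)+\lambda_j(\z)^2$. This factor is therefore at most $1$. Summing over $j\in H$ gives $(s-N)(1+\tau)+\tau\le s$, that is, $\tau\le N/(s-N+1)$.
\end{proof}

\begin{definition}[Weighting]
A \emph{weighting} of an index set $I$ is a family $\nu=(\nu_i)_{i\in I}$, where $\nu_i$ is a finitely supported nonnegative measure on $B_i$. We write
\[
\|\nu\|=\Big(\sum_{i\in I}\nu_i(B_i)^2\Big)^{1/2},\qquad\Lambda_\nu(f)=\sum_{i\in I}\int|f|\,d\nu_i .
\]
\end{definition}

The next lemma is the main step. It uses the polar (\ref{eq:polar}) to raise the degree in (\ref{eq:reproduce}) by one at the price of first derivatives, a device known in approximation theory \cite{Han}.

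\begin{lemma}[Transfer]\label{lem:transfer}
Let $H$ and $\w_j$ be given by Lemma~\ref{lem:select} with $s\ge N+2500\,d^2N/\gamma^2$, and let $I\subseteq J\setminus H$. For every weighting $\nu$ of $I$ there are labels $(y_i)_{i\in I}$ and a weighting $\nu'$ of $H$ with $\|\nu'\|\le\frac12\|\nu\|$ such that
\[
\Lambda_\nu(f)\le\Lambda_{\nu'}(f)
\]
for every $f\in\cP_d$ that satisfies $y_if\ge0$ on $B_i$ for all $i\in I$.
\end{lemma}
\begin{proof}
Applying (\ref{eq:reproduce}) to $q=f_{\z}$ gives
\[
f(\z)=\sum_{j\in H}\lambda_j(\z)\Big(f(\w_j)+\tfrac1d\langle\z-\w_j,\nabla f(\w_j)\rangle\Big).
\]
For any labels, define
\[
a_j=\sum_{i\in I}y_i\int\lambda_j(\z)\,d\nu_i(\z),\qquad\vv_j=\sum_{i\in I}y_i\int\lambda_j(\z)(\z-\w_j)\,d\nu_i(\z).
\]
These do not depend on $f$. If $y_if\ge0$ on $B_i$ for all $i\in I$, then
\begin{equation}\label{eq:transfer}
\Lambda_\nu(f)=\sum_{i\in I}y_i\int f\,d\nu_i=\sum_{j\in H}\Big(a_jf(\w_j)+\tfrac1d\langle\vv_j,\nabla f(\w_j)\rangle\Big).
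\end{equation}

We now replace the derivatives by values of $f$ on $B_j$. If $\vv_j\ne\bm0$, let $\bm p_j=\x_j+r\vv_j/\|\vv_j\|\in B_j$. Then
\[
\vv_j=\frac{\|\vv_j\|}{r}\big((\bm p_j-\w_j)-(\x_j-\w_j)\big).
\]
The segments from $\w_j$ to $\bm p_j$ and from $\w_j$ to $\x_j$ lie in $B_j$. Apply Lemma~\ref{lem:classical}(i) on each of them. The $j$th term of (\ref{eq:transfer}) becomes the integral of $f$ against a finitely supported signed measure on $B_j$ that does not depend on $f$. Let $\nu'_j$ be the absolute value of this measure. Then $\Lambda_\nu(f)\le\Lambda_{\nu'}(f)$, and
\begin{equation}\label{eq:mass}
\nu'_j(B_j)\le|a_j|+\frac{4d^2}{dr}\|\vv_j\|=|a_j|+\frac{8d}{\gamma}\|\vv_j\|.
\end{equation}

It remains to choose the labels. Take them independent and uniform, and put $\tau=N/(s-N+1)\le(\gamma/50d)^2$. By orthogonality, the Cauchy--Schwarz inequality and (\ref{eq:reproduce}),
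\[
\E\sum_ja_j^2=\sum_i\sum_j\Big(\int\lambda_j\,d\nu_i\Big)^2\le\sum_i\nu_i(B_i)\int\sum_j\lambda_j^2\,d\nu_i\le\tau\|\nu\|^2 .
\]
Since $\|\z-\w_j\|\le3$, the same computation gives $\E\sum_j\|\vv_j\|^2\le9\tau\|\nu\|^2$. By (\ref{eq:mass}) and Minkowski's inequality,
\[
\big(\E\|\nu'\|^2\big)^{1/2}\le\Big(1+\frac{24d}{\gamma}\Big)\sqrt\tau\,\|\nu\|\le\frac12\|\nu\|.
\]
Hence some choice of labels gives $\|\nu'\|\le\frac12\|\nu\|$.
\end{proof}

The last lemma says that a polynomial cannot be small on all small translates of a data set.

\begin{lemma}[Translation]\label{lem:translate}
Let $R=4d^2$, $0<t\le1$ and $f\in\cP_d$. For any points $\x_i\in B$ and any probability vector $(\pi_i)$,
\[
\max_{\|\uu\|\le t}\ \sum_i\pi_i|f(\x_i+\uu)|\ \ge\ \frac12\Big(\frac{t}{8d^2}\Big)^d|f|_R .
\]
\end{lemma}
\begin{proof}
Choose $\z\in B(\bm0,R)$ with $|f(\z)|=|f|_R$. Since $T_d(1+1/R)\le\cosh(d\sqrt{2/R})<2$, Lemma~\ref{lem:classical}(ii) gives $|f|_{R+1}\le2|f|_R$. By Lemma~\ref{lem:classical}(iii),
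\[
|f(\z+\x_i)-f(\z)|\le\frac{2d^2}{R+1}|f|_R\le\frac12|f|_R .
\]
So the polynomial $F(\uu)=\sum_i\pi_if(\x_i+\uu)$ satisfies $|F|_R\ge|F(\z)|\ge\frac12|f|_R$. Lemma~\ref{lem:classical}(ii) now gives $|F|_t\ge(t/2R)^d|F|_R$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
s=N+\lceil2500\,d^2N/\gamma^2\rceil,\qquad L=\lceil d\log_2(16d^2/\gamma)\rceil+2 .
\]
It suffices to show that no set of $m\ge(L+1)s$ points is shattered.

Use Lemma~\ref{lem:select} to choose $H_L$ from all the indices, then $H_{L-1}$ from the remaining ones, and so on down to $H_1$. Let $H_0$ consist of any $s$ indices that are left. For each $k\ge1$, Lemma~\ref{lem:transfer} then applies with $I=H_{k-1}$ and $H=H_k$.

Let $\nu^0$ put mass $1/s$ at $\x_i$ for each $i\in H_0$, so that $\|\nu^0\|=s^{-1/2}$. Applying Lemma~\ref{lem:transfer} for $k=1,\dots,L$ produces labels on the disjoint sets $H_0,\dots,H_{L-1}$ and a weighting $\nu^L$ of $H_L$ with $\|\nu^L\|\le2^{-L}s^{-1/2}$. By the Cauchy--Schwarz inequality, the total mass of $\nu^L$ is at most $2^{-L}$. Label the other points arbitrarily.

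Suppose that $f\in\cP_d$ has geometric margin $\gamma$ for this labeling. For every $\|\uu\|\le\gamma/2$, the translate $g=f(\cdot+\uu)$ satisfies $y_ig\ge0$ on every $B_i$. Therefore
\[
\frac1s\sum_{i\in H_0}|f(\x_i+\uu)|=\Lambda_{\nu^0}(g)\le\Lambda_{\nu^L}(g)\le2^{-L}|f|_2\le\frac14\Big(\frac{\gamma}{16d^2}\Big)^d|f|_{4d^2}.
\]
Since $f\ne0$, this contradicts Lemma~\ref{lem:translate} with $t=\gamma/2$.
\end{proof}

\subsection{Lower Bound and Sample Complexity}

Put $K_d=4\sqrt{d\log(5d)}$ and $\gamma_d=1/(2dK_d)$.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,d\ge1$ and $0<\gamma\le\gamma_d$, we have $V_d(n,\gamma)\ge c_d\,n^{d-1}\min\{n,\gamma^{-2}\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and inequality (\ref{eq:trivial}) give contribution (1). Together with Lemma~\ref{lem:pac}, they yield the following.

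\begin{corollary}[Sample complexity]\label{cor:pac}
Let $\gamma\le\gamma_d$. Consider the distributions on $B\times\{-1,1\}$ for which some $f\in\cP_d$ has geometric margin $\gamma$ almost surely. For small $\varepsilon$ and $\delta$, the optimal number of samples for error $\varepsilon$ and confidence $1-\delta$ lies between
\[
c_d\,\frac{n^{d-1}\min\{n,\gamma^{-2}\}+\log(1/\delta)}{\varepsilon}\quad\text{and}\quad C_d\,\frac{n^{d-1}\min\{n,\gamma^{-2}\log(1/\gamma)\}+\log(1/\delta)}{\varepsilon}.
\]
On arbitrary distributions, the same bounds with $\varepsilon^2$ in place of $\varepsilon$ hold for coming within $\varepsilon$ of the smallest probability that some $f\in\cP_d$ fails to have geometric margin $\gamma$.
\end{corollary}

\subsection{Optimal Generalization of Quadratic Surface Models}

We begin with a uniform bound for the first-order margin. Its proof combines random projection \cite{AV} with averaging over randomized classifiers \cite{SFBL}. The projection acts only on the pairing $\langle\x,\nabla f(\x)\rangle$ in the polar. Let $\hat e_\rho(f)$ be the fraction of the sample at which $f$ does not have first-order margin $\rho$.

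\begin{theorem}[Uniform bound]\label{thm:uniform}
Let $0<\rho\le1$ and $\varepsilon,\delta\in(0,\frac12)$. Draw
\[
m\ge C\,\frac{N\rho^{-2}\log^2(1/\varepsilon)+\log(1/\delta)}{\varepsilon}
\]
independent examples from any distribution on $B\times\{-1,1\}$. With probability at least $1-\delta$, every $f\in\cP_d$ satisfies $\err(f)\le120\,\hat e_\rho(f)+\varepsilon$.
\end{theorem}
\begin{proof}
Let $k=\lceil8\rho^{-2}\log(960/\varepsilon)\rceil$, and let $\G$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. Define
\[
f^{\G}(\x)=f_{\bm0}(\x)+\tfrac1d\langle\G\x,\G\nabla f(\x)\rangle=f(\x)+\tfrac1dZ,\qquad Z=\langle\G\x,\G\vv\rangle-\langle\x,\vv\rangle,
\]
where $\vv=\nabla f(\x)$ and $f_{\bm0}$ is the polar with pole $\bm0$. For every $f$, the polynomial $f^{\G}$ lies in the space
\[
\mathcal E_{\G}=\cP_{d-1}+\sum_{l=1}^k(\G\x)_l\,\cP_{d-1},
\]
whose dimension is at most $M=(k+1)N$.

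\emph{Step 1: a single example.} Diagonalizing the quadratic form $\bm g\mapsto\langle\bm g,\x\rangle\langle\bm g,\vv\rangle$ shows that $Z$ is distributed as $\mu_+(X_+/k-1)+\mu_-(X_-/k-1)$. Here $X_\pm$ are independent $\chi^2_k$ variables and $\mu_\pm=\frac12(\langle\x,\vv\rangle\pm\|\x\|\|\vv\|)$, so $|\mu_+|+|\mu_-|\le\|\vv\|$. We have $\Pp(|X_\pm/k-1|\ge\rho)\le2e^{-k\rho^2/8}$. Hence, if $f$ has first-order margin $\rho$ at $(\x,y)$, then
\begin{equation}\label{eq:good}
\Pp_{\G}(yf^{\G}(\x)\le0)\le4e^{-k\rho^2/8}\le\varepsilon/240 .
\end{equation}
As a centered Gaussian quadratic form, $Z$ satisfies $\E Z^4\le15\sigma^4$, where $\sigma^2=\E Z^2$. H\"older's inequality gives $\E|Z|\ge\sigma/\sqrt{15}$. Also $\frac12\E|Z|=\E\max\{-yZ,0\}\le\sigma\,\Pp(yZ\le0)^{1/2}$. So $\Pp(yZ\le0)\ge1/60$, which is trivially true if $\sigma=0$. An error of $f$ is thus an error of $f^{\G}$ with probability at least $1/60$, and
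\begin{equation}\label{eq:bad}
\err(f)\le60\,\E_{\G}\,\err(f^{\G}).
\end{equation}

\emph{Step 2: uniformity.} Let $\widehat{\err}$ denote the empirical error, and put
\[
\Delta_{\G}=\sup_{h\in\mathcal E_{\G}}\max\{\err(h)-2\,\widehat{\err}(h),\,0\}.
\]
The sets $\{(\x,y):yh(\x)\le0\}$, $h\in\mathcal E_{\G}$, have VC dimension at most $M$. If $\err(h)-2\,\widehat{\err}(h)>t$, then $\err(h)-\widehat{\err}(h)>\frac12(\err(h)+t)\ge\sqrt{t\,\err(h)}$. For fixed $\G$, Lemma~\ref{lem:rel} therefore gives $\Pp(\Delta_{\G}>t)\le4Se^{-mt/4}$, where $S=(2em/M)^M$.

Integrating this tail bound over the sample gives $\E e^{m\Delta_{\G}/8}\le5S$. By Jensen's inequality, the same bound holds with $\E_{\G}\Delta_{\G}$ in the exponent. By Markov's inequality, with probability at least $1-\delta$,
\[
\E_{\G}\Delta_{\G}\le\frac8m\Big(M\log\frac{2em}{M}+\log\frac5\delta\Big)\le\frac{\varepsilon}{120}.
\]
The last step uses $m\ge C(M\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$, which follows from the hypothesis. On this event, (\ref{eq:bad}) and (\ref{eq:good}) give, for every $f$,
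\[
\err(f)\le120\,\E_{\G}\,\widehat{\err}(f^{\G})+60\,\E_{\G}\Delta_{\G}\le120\,\hat e_\rho(f)+\frac\varepsilon2+\frac\varepsilon2 .\qedhere
\]
\end{proof}

For quadratic surfaces, changing the constant term turns a geometric margin into a first-order margin.

\begin{lemma}[Shift]\label{lem:shift}
For every $f\in\cP_2$ there is a constant $a$ such that $f+a$ has first-order margin $\gamma/3$ at every example where $f$ has geometric margin $\gamma$.
\end{lemma}
\begin{proof}
Let $\W$ be the Hessian of $f$, and put $h=\frac12\gamma^2\|\W\|_{\mathrm{op}}$. After negating $f$ and all labels if necessary, we may assume that $\|\W\|_{\mathrm{op}}$ is an eigenvalue of $\W$, with unit eigenvector $\bm e$. Take $a=h/3$.

Let $f$ have geometric margin $\gamma$ at $(\x,y)$. Then $yf\ge0$ at the point reached from $\x$ by a step of length $\gamma$ along $-y\nabla f(\x)$. Taylor's formula gives
\[
\gamma\|\nabla f(\x)\|\le|f(\x)|+h .
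\]
If $y=1$, then $f(\x)+a\ge\frac13(|f(\x)|+h)$. If $y=-1$, averaging the inequalities $f(\x\pm\gamma\bm e)\le0$ gives $|f(\x)|\ge h$, and so $-(f(\x)+a)=|f(\x)|-h/3\ge\frac13(|f(\x)|+h)$. In both cases $y(f(\x)+a)$ is positive and at least $\frac\gamma3\|\nabla f(\x)\|$.
\end{proof}

\begin{theorem}[Quadratic surfaces]\label{thm:quad}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that some $f\in\cP_2$ has geometric margin $\gamma$ almost surely. Let $\varepsilon,\delta\in(0,\frac12)$ and
\[
m\ge C\,\frac{n\gamma^{-2}\log^2(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.
\]
Then the search in (\ref{GQSSVM}) stops at some $\rho\ge\gamma/6$. With probability at least $1-\delta$, every solution it can return has error at most $\varepsilon$.
\item[(ii)] $V_2(n,\gamma)\le Cn/\gamma^2$. Consequently, $V_2(n,\gamma)=\Theta(n\min\{n,\gamma^{-2}\})$ for $\gamma\le\gamma_2$.
\end{enumerate}
\end{theorem}
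\begin{proof}
(i) By Lemma~\ref{lem:shift}, a positive multiple of $f+a$ is feasible for every $\rho\le\gamma/3$. So the search stops at some $\rho\ge\gamma/6$, and every solution has $\hat e_{\gamma/6}=0$. Apply Theorem~\ref{thm:uniform} with $N=n+1$ and margin $\gamma/6$.

(ii) Let $m_0=O(n/\gamma^2)$ be the sample size in Theorem~\ref{thm:uniform} for $d=2$, $\rho=\gamma/3$ and $\varepsilon=\delta=\frac14$. Suppose that a set of more than $2m_0$ points is shattered. Consider the uniform distribution on this set, with all labels equal to $1$.

Given any sample of size $m_0$, relabel the unsampled points by $-1$. By shattering and Lemma~\ref{lem:shift}, some quadratic polynomial has first-order margin $\gamma/3$ at all the points with these labels. Under the original distribution it has $\hat e_{\gamma/3}=0$ and error above $\frac12$. This happens for every sample, which contradicts Theorem~\ref{thm:uniform}. The final claim follows from (\ref{eq:trivial}) and Theorem~\ref{thm:lower}.
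\end{proof}

By Corollary~\ref{cor:pac}, when $n^{-1/2}\le\gamma\le\gamma_2$, no learner improves on the sample size in (i) by more than a factor $O(\log^2(1/\varepsilon))$. Theorem~\ref{thm:uniform} also gives a statistical meaning to the objective of the existing models.

\begin{corollary}
Let $Q\ge1$, $\varepsilon,\delta\in(0,\frac12)$ and $m\ge C(nQ\varepsilon^{-2}\log^2(1/\varepsilon)+\varepsilon^{-1}\log(1/\delta))$. With probability at least $1-\delta$, every feasible point of (\ref{QSSVM}), or of the L1-QSSVM, with objective value at most $mQ$ has error at most $\varepsilon$.
\end{corollary}
\begin{proof}
At a feasible point, the first-order margin $\rho$ can fail only where $\|\W\x_i+\bm b\|>1/\rho$. Hence $\hat e_\rho\le\rho^2Q$. Apply Theorem~\ref{thm:uniform} with $\rho^2=\varepsilon/(240Q)$ and accuracy $\varepsilon/2$.
\end{proof}

\subsection{Comparison with Kernels}

A \emph{feature map} is a Borel map $\phi$ from $B$ into the unit ball of a separable Hilbert space. It may depend on $n$, $d$ and $\gamma$. We say that $\phi$ \emph{achieves margin} $\beta$ if the following holds. Whenever some $f\in\cP_d$ has geometric margin $\gamma$ on a finite data set, there are a unit vector $\theta$ and a number $c$ with $y_i(\langle\theta,\phi(\x_i)\rangle+c)\ge\beta$ for all $i$. Vapnik's theorem then bounds $V_d(n,\gamma)$ by $O(\beta^{-2})$. Let $\beta_d(n,\gamma)$ be the supremum of the margins achieved by all feature maps.

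\begin{theorem}[The best kernel]\label{thm:kernel}
If $\gamma\le\gamma_d/2$ and $n\ge C_d\log(1/\gamma)$, then
\[
c_d\,n^{d-1}\gamma^{-2d}\le\beta_d(n,\gamma)^{-2}\le C_d\,n^{d-1}\gamma^{-2d}.
\]
The upper bound is attained by the polynomial kernel $2^{-d}(1+\langle\x,\x'\rangle)^d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\begin{remark}
For $d\ge2$, every radius-margin bound thus loses a factor of order at least $\gamma^{-2(d-1)}/\log(1/\gamma)$ against Theorem~\ref{thm:upper}. The theorem concerns the feature-space margin, which is what a kernel SVM maximizes. It is not a lower bound on the test error of every algorithm that uses a kernel.
\end{remark}

\section{An Example on Large-Margin Separators of Higher Degree}\label{sec:example}

The learner in Corollary~\ref{cor:pac} comes from the theory of partial concepts. We show that it cannot be replaced by an arbitrary polynomial with large geometric margin on the sample.

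Write $\x=(t,\z)\in\R\times\R^{n-1}$. Let $\mathcal Z$ be the set of vectors $\z$ with five coordinates equal to $\frac14$ and the others zero. It is the zero set of the nonnegative quartic
\[
p(\z)=\sum_lz_l^2\big(z_l-\tfrac14\big)^2+\Big(\sum_lz_l-\tfrac54\Big)^2 .
\]
Fix any labels $y(\z)$, and let the example be $\x=(y(\z)/2,\z)\in B$ with label $y(\z)$, where $\z$ is uniform on $\mathcal Z$. The hyperplane $t=0$ separates this distribution with margin $\frac12$.

Each multilinear monomial of degree five is nonzero at exactly one point of $\mathcal Z$. Given a sample, there is therefore $h\in\cP_5$, depending only on $\z$, that equals $y(\z)$ at the sampled points and $-y(\z)$ at the other points of $\mathcal Z$. Put
\[
f(t,\z)=t\,p(\z)+\eta\,h(\z),\qquad\eta>0 .
\]
Consider the closed ball of radius $\frac14$ around a sampled example with coordinates $(y/2,\z_0)$. On this ball $yt\ge\frac14$. Also $p$ vanishes there only when $\z=\z_0$, because distinct points of $\mathcal Z$ are at least $\sqrt2/4$ apart. Near $\z_0$ we have $yh>0$, and on the rest of the ball $p$ is bounded away from zero.

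For small $\eta$, the quintic $f$ thus has geometric margin $\frac14$ on the whole sample. Yet it misclassifies every unsampled point. Its error is at least $\frac12$ as long as $m\le\frac12\binom{n-1}{5}$, although $V_5(n,\frac14)=O(n^4)$. So Theorem~\ref{thm:upper} does not come from uniform convergence over large-margin separators.

\section{Conclusion}

A geometric margin $\gamma$ replaces one factor of the dimension by $\gamma^{-2}$ in the capacity of algebraic surfaces, up to a logarithm. For quadratic surfaces the bound is exact up to constants and is attained by a convex kernel-free model. Table~\ref{tab} lists the orders of growth for fixed $d$, small $\gamma$ and $n\ge\gamma^{-2}$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Degree & Coefficients & Best kernel bound & Capacity $V_d(n,\gamma)$\\
\hline\hline
$1$ & $n$ & $\gamma^{-2}$ & $\gamma^{-2}$ \cite{Va}\\
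\hline
$2$ & $n^2$ & $n\gamma^{-4}$ & $n\gamma^{-2}$\\
\hline
$d\ge3$ & $n^d$ & $n^{d-1}\gamma^{-2d}$ & $n^{d-1}\gamma^{-2}$, up to a factor $\log(1/\gamma)$\\
\hline
\end{tabular}
\caption{Capacity under a geometric margin, and the two classical ways of bounding it.}\label{tab}
\end{table}

Two questions remain for $d\ge3$. The first is whether the factor $\log(1/\gamma)$ can be removed. The second is whether a polynomial-time learner attains the rate of Corollary~\ref{cor:pac}. The example in Section~\ref{sec:example} shows that such a learner must do more than find a separator with large margin.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a $d$-linear form $F$ on $(\R^q)^d$, let $\|F\|_{\mathrm{op}}$ be the maximum of $|F|$ over $d$-tuples of unit vectors. We also view $F$ as a homogeneous polynomial on $\R^{dq}$.

\begin{lemma}\label{lem:formmargin}
Let $k\ge1$ and $\|F\|_{\mathrm{op}}\le K_d\sqrt k$. Let $\uu=(\uu^1,\dots,\uu^d)$ consist of unit vectors, with $F(\uu)=y\in\{-1,1\}$. Then $F$ has geometric margin $\gamma_d/\sqrt k$ at $(\uu/\sqrt d,y)$.
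\end{lemma}
\begin{proof}
Let $\bm h=(\bm h^1,\dots,\bm h^d)$ satisfy $\|\bm h\|<\gamma_d/\sqrt k$. Then $\sum_l\sqrt d\,\|\bm h^l\|\le d\|\bm h\|\le1$. By multilinearity,
\[
|F(\uu+\sqrt d\,\bm h)-y|\le\|F\|_{\mathrm{op}}\Big(\prod_l(1+\sqrt d\,\|\bm h^l\|)-1\Big)\le2d\|\bm h\|\,\|F\|_{\mathrm{op}}<1 .
\]
The claim follows by homogeneity.
\end{proof}

\begin{lemma}\label{lem:randomform}
Let $\bm\theta_a$, $a\in\{1,\dots,q\}^{d-1}$, be independent uniform unit vectors in $\R^q$. With probability at least $\frac12$, the form
\[
F(\uu)=\sum_au^1_{a_1}\cdots u^{d-1}_{a_{d-1}}\langle\bm\theta_a,\uu^d\rangle
\]
satisfies $\|F\|_{\mathrm{op}}\le K_d$.
\end{lemma}
\begin{proof}
Fix unit vectors $\uu^1,\dots,\uu^d$. The squares of the coefficients $u^1_{a_1}\cdots u^{d-1}_{a_{d-1}}$ sum to $1$, and $\E e^{t\langle\bm\theta_a,\uu^d\rangle}\le e^{t^2/2q}$. Hence $\Pp(|F(\uu)|>t)\le2e^{-qt^2/2}$.

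The unit sphere of $\R^q$ has a $\frac1{2d}$-net of size at most $(5d)^q$. Changing one argument at a time shows that $\|F\|_{\mathrm{op}}$ is at most twice the maximum of $|F|$ over tuples from the net. For $t=K_d/2$, the union bound gives failure probability at most $2(5d)^{dq}(5d)^{-2dq}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n<d$, it is enough that $V_d\ge1$. Otherwise put $q=\lfloor n/d\rfloor$ and $k=\min\{q,\lfloor\gamma_d^2/\gamma^2\rfloor\}$. For each $a\in\{1,\dots,q\}^{d-1}$, independently draw a uniform orthonormal frame $\bm g_{a,1},\dots,\bm g_{a,k}$ in $\R^q$. Consider the $m=kq^{d-1}$ unit vectors
\[
\x_{a,l}=d^{-1/2}(\bm e_{a_1},\dots,\bm e_{a_{d-1}},\bm g_{a,l})\in\R^{dq}\subseteq\R^n .
\]
For a fixed labeling $\bm y$, the vectors $\bm\theta_a=k^{-1/2}\sum_ly_{a,l}\bm g_{a,l}$ are independent and uniform. Let $F$ be their form in Lemma~\ref{lem:randomform}. Then $\sqrt k\,F(\sqrt d\,\x_{a,l})=y_{a,l}$. By the two lemmas, with probability at least $\frac12$ the polynomial $\sqrt k\,F$ has geometric margin $\gamma_d/\sqrt k\ge\gamma$ at all $m$ examples.

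So for some choice of frames, at least $2^{m-1}$ labelings are realized with margin $\gamma$. The Sauer--Shelah lemma gives $V_d(n,\gamma)\ge\max\{1,\lfloor m/2\rfloor\}\ge m/3$, and $m\ge c_dn^{d-1}\min\{n,\gamma^{-2}\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\begin{proof}
\emph{The polynomial kernel.} Let $f$ have geometric margin $\gamma$ on a finite data set, and normalize it by $|f|_{4d^2}=1$. Put $\kappa=\frac12(\gamma/8d^2)^d$. By Lemma~\ref{lem:translate}, for every probability vector $\pi$ there is $\|\uu\|\le\gamma$ with $\sum_i\pi_iy_if(\x_i+\uu)\ge\kappa$. By the minimax theorem, some convex combination $g$ of these translates satisfies $y_ig(\x_i)\ge\kappa$ for all $i$. Moreover $|g|_1\le1$.

Write $g(\x)=\langle\mathbf T,(\x,1)^{\otimes d}\rangle$ with $\mathbf T$ a symmetric tensor on $\R^{n+1}$. Restricting to lines through the origin shows that each homogeneous part of $g$ is bounded by $C_d$ on $B$. Polarization then gives $\|\mathbf T\|_{\mathrm{op}}\le C_d$. Each of the $(n+1)^{d-1}$ fibers of $\mathbf T$ in the last index has norm at most $\|\mathbf T\|_{\mathrm{op}}$. So the Frobenius norm of $\mathbf T$ is at most $C_dn^{(d-1)/2}$; compare \cite{BLN}. Hence $\phi(\x)=2^{-d/2}(\x,1)^{\otimes d}$ achieves margin $c_d\gamma^dn^{-(d-1)/2}$.

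\emph{A hard distribution.} Now let $\phi$ be any feature map that achieves a margin $\beta>0$. We average the kernel over rotations, as in \cite{DLS}. Put $q=\lfloor n/2d\rfloor$ and $t=\gamma/\gamma_d\le\frac12$. By Lemma~\ref{lem:randomform}, we can fix unit vectors $\bm\theta_a$ whose form satisfies $\|F\|_{\mathrm{op}}\le K_d$. View $F$ as a polynomial on $\R^n$ that depends only on the first $dq$ coordinates.

Draw independently a uniform index $a$, uniform signs $s_1,\dots,s_d$, and a uniform unit vector $\bm c$ orthogonal to $\R^{dq}$. Put
\[
\x=\sqrt{1-t^2}\,\bm c+\frac{t}{\sqrt d}\,(s_1\bm e_{a_1},\dots,s_{d-1}\bm e_{a_{d-1}},s_d\bm\theta_a),\qquad y=s_1\cdots s_d .
\]
Then $\|\x\|=1$. By Lemma~\ref{lem:formmargin} and homogeneity, $F$ has geometric margin $t\gamma_d=\gamma$ at $(\x,y)$.

For any orthogonal matrix $\mathbf U$, a rotated copy of $F$ has the same margin at $(\mathbf U\x,y)$. On a sample with equally many labels of each sign, the offset $c$ cancels, so the average of $y\phi(\mathbf U\x)$ has norm at least $\beta$. By the law of large numbers, $\|\E\,y\phi(\mathbf U\x)\|\ge\beta$. Squaring and averaging over a uniform $\mathbf U$ gives
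\begin{equation}\label{eq:avg}
\beta^2\le\E\big[yy'\,\Phi(\langle\x,\x'\rangle)\big],\qquad\Phi(\langle\x,\x'\rangle):=\E_{\mathbf U}\langle\phi(\mathbf U\x),\phi(\mathbf U\x')\rangle,
\end{equation}
where primes denote an independent copy.

\emph{Smoothness of the averaged kernel.} The function $\Phi$ is positive definite on the sphere, and $\Phi(1)\le1$. It is continuous because translations are continuous in $L^2$ of the orthogonal group. By Schoenberg's theorem \cite{Sch}, $\Phi=\sum_jb_jP_j$ with $b_j\ge0$ and $\sum_jb_j\le1$, where $P_j$ are the Gegenbauer polynomials of $S^{n-1}$ with $P_j(1)=1$. Laplace's formula \cite{Mu} states that
\[
P_j(\tau)=\E\,\zeta^j,\qquad\zeta=\tau+\mathrm i\,\omega\sqrt{1-\tau^2},
\]
where $\omega\in[-1,1]$ has density proportional to $(1-\omega^2)^{(n-4)/2}$. In particular, $|P_j|\le1$ on $[-1,1]$.

For $|\tau|\le\frac12$, we have $|\zeta|^2\le1-\frac34(1-\omega^2)$, and the first $d$ derivatives of $\zeta$ in $\tau$ are bounded by $C_d$. Therefore
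\[
|\partial_\tau^d\,\zeta^j|\le C_d\sum_{l\le\min\{d,j\}}j^l|\zeta|^{j-l}\le C_d(1-\omega^2)^{-d}.
\]
The expectation of the right side is at most $C_d$ when $n\ge2d+4$. Hence $|P_j^{(d)}|\le C_d$ on $[-\frac12,\frac12]$, uniformly in $j$ and $n$.

\emph{Conclusion.} We bound $\E[yy'P_j(\langle\x,\x'\rangle)]$ by conditioning on $a,a',\bm c,\bm c'$. If $a_l\ne a'_l$ for some $l$, then $\langle\x,\x'\rangle$ does not depend on $s_l$, and the conditional expectation is zero.

The event $a=a'$ has probability $q^{-(d-1)}$. On it, with $\sigma_l=s_ls'_l$ and $\tau_0=(1-t^2)\langle\bm c,\bm c'\rangle$, the conditional expectation is
\[
\E\Big[\sigma_1\cdots\sigma_d\,P_j\Big(\tau_0+\frac{t^2}{d}\sum_l\sigma_l\Big)\Big].
\]
This is a finite difference of order $d$. If $|\langle\bm c,\bm c'\rangle|\le\frac14$, all its arguments lie in $[-\frac12,\frac12]$, so it is at most $C_dt^{2d}$ in absolute value. Otherwise it is at most $1$. The second case has probability at most $2e^{-n/64}$, because $\bm c$ and $\bm c'$ are uniform in a subspace of dimension at least $n/2$. By (\ref{eq:avg}),
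\[
\beta^2\le q^{-(d-1)}\big(C_dt^{2d}+2e^{-n/64}\big)\le C_d\,\gamma^{2d}\,n^{-(d-1)},
\]
where the last step uses $n\ge C_d\log(1/\gamma)$.
\end{proof}

\end{document}
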